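# The Price of Diagonal Dominance in Similarity Learning: A Sharp Threshold and Quadratic Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

The HDSL method of Liu and Bellet learns a similarity from high-dimensional sparse data by combining rank-one matrices that involve two features each. Its analysis compares the output with the best such combination. We ask what the restriction to these combinations costs, and show that the answer has a sharp threshold.

Consider a two-topic model on $d$ words, in which long documents are almost perfectly separable. If each word occurs in its preferred topic more than $(1+1/\sqrt3)/2\approx78.9\%$ of the time, the exact HDSL solution is accurate from $d^{1+\epsilon}$ documents. Below this value, it is at chance level for all sample sizes between $d^{1+\epsilon}$ and $d^{2-\epsilon}$, however it is regularized, and it becomes accurate at $d^{2+\epsilon}$. If word frequencies are spread out, it stays at chance even with infinite data.

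The cause is a penalty hidden in the parameterization. The same penalty gives an exact, distribution-free limit on the label noise that any convex triplet loss can tolerate. In the topic model, discarding a vanishing fraction of the training triplets removes the failure.

## 1 Introduction

In text and other sparse data, two related objects often have no feature in common. A similarity that only reweights features gives such a pair the score zero. This is a main reason to learn a full bilinear similarity $S_M(x,x')=x^\top Mx'$, whose off-diagonal entries can record that different words belong to the same topic.

A full matrix has $d^2$ entries, and keeping it positive semi-definite (PSD) is expensive. Liu and Bellet (2018), extending Liu, Bellet and Sha (2015), address both difficulties with HDSL. This method minimizes a convex triplet loss over the convex hull $\mathcal D_\lambda$ of the matrices $\lambda(e_i\pm e_j)(e_i\pm e_j)^\top$. Their analysis concerns optimization and estimation within $\mathcal D_\lambda$.

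In this paper, we ask a complementary question. *If $\lambda$ is arbitrary and the problem is solved exactly, does the choice of bases cost anything on sparse data?* One might expect that it does not. The bases generate all diagonally dominant matrices, so any off-diagonal pattern is available once the diagonal is large enough. The diagonal only affects pairs that share a feature, and on very sparse data these pairs are rare.

We show that these rare pairs decide the outcome. They always carry at least half of the total absolute similarity, and a convex loss charges for it whenever they are ranked wrongly. The charge acts as an $L^1$ penalty whose weight cannot be tuned and does not decrease with the sample size. Table 1 gives the consequences in a two-topic model. To our knowledge, this is the first analysis of the bias caused by these bases.

| Purity of the words | Word frequencies | $n=d^\alpha$, $1<\alpha<2$ | $n=d^\alpha$, $2<\alpha\le\infty$ |
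|---|---|---|---|
| above $78.9\%$ | equal | accurate | accurate |
| below $78.9\%$ | equal | chance | accurate |
| below $78.9\%$ | spread out | chance | chance |

*Table 1: Triplet error of the exact HDSL solution as $d\to\infty$, with $n$ documents per class. "Accurate" means exponentially small in the document length, for large $\lambda$. "Chance" means $1/2$, for every $\lambda$.*

Section 2 discusses earlier work. Section 3 identifies the penalty and derives the threshold for label noise. Section 4 states the results of Table 1 and a remedy, and Section 5 concludes.

## 2 Background and Related Work

### 2.1 Metric and Similarity Learning

**Two-feature bases.** The bases of HDSL were proposed for Frank-Wolfe methods by Jaggi (2011). Their relation to diagonal dominance is classical (Barker and Carlson, 1975). Diagonally dominant matrices, and more generally matrices of bounded factor width (Boman et al., 2005), are common substitutes for the PSD cone in optimization (Ahmadi and Majumdar, 2019). They are known to form a much smaller cone. This alone does not explain our results, since in our examples the smaller cone contains accurate similarities.

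**Generalization and approximation.** Most guarantees for similarity learning bound the estimation error within a class (Verma and Branson, 2015; Cao et al., 2016; Liu and Bellet, 2018). We do not rely on these bounds. Zhou et al. (2024) also bound the approximation error, for deep networks. Arvanitakis et al. (2026) show that triplet accuracy can collapse when the embedding dimension is too small. In our setting the rank is unrestricted.

### 2.2 Convex Losses and Sparse Solutions

**Label noise.** The closest negative result is due to Long and Servedio (2010). For each convex potential and positive noise rate, they construct a distribution on which the minimizer is no better than a coin. Mansour et al. (2022) trace this failure to the model class. Le and Odobez (2018) and Levi et al. (2020) study triplet losses under noise. Our Theorem 1 has different quantifiers: beyond an explicit noise level, it applies to *every* nonnegative distribution whose points rarely share features. The results of Section 4 involve no added label noise.

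**Regularized transport.** The optimality conditions in our Lemma 3 resemble those of quadratically regularized optimal transport. In one dimension, the solutions of that problem concentrate in a band whose width is the cube root of the regularization (González-Sanz and Nutz, 2024; Wiesel and Xu, 2024). This analogy guided our argument, although the proof uses no result from that literature.

## 3 The Hidden Penalty

### 3.1 Problem Formulation

**Feasible domain.** Let $\mathcal K$ be the cone of symmetric matrices with $M_{ii}\ge\sum_{j\ne i}|M_{ij}|$ for all $i$. It contains every $\mathcal D_\lambda$. Each $M\in\mathcal K$ can be written as
$$M=\sum_{i<j}|M_{ij}|\,(e_i\pm e_j)(e_i\pm e_j)^\top+\sum_i\Big(M_{ii}-\sum_{j\ne i}|M_{ij}|\Big)e_ie_i^\top,\tag{1}$$
where $\pm$ is the sign of $M_{ij}$. We call the matrices $(e_i\pm e_j)(e_i\pm e_j)^\top$ and $e_ie_i^\top$ the *generators*. On $\mathcal K$, the entrywise norm satisfies $\|M\|_1\le2\operatorname{tr}M$.

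**Risk.** Points lie in a bounded subset of $\mathbb R_+^d$. There are $C\ge2$ equally likely classes, with laws $\mu_y$ and mixture $\nu$. A random triplet is obtained by choosing two distinct classes $y,y''$ uniformly, and then drawing $x,x'\sim\mu_y$ and $x''\sim\mu_{y''}$ independently. The margin, risk and triplet error of $M$ are
$$t_M=x^\top M(x'-x''),\qquad \mathcal L(M)=\mathbb E\,\ell(t_M),\qquad \operatorname{err}(M)=\mathbb P(t_M<0)+\tfrac12\mathbb P(t_M=0).$$
Up to a constant factor, $\mathcal L$ is the risk of Liu and Bellet. Their smoothed hinge loss equals $\frac12-t$ for $t\le0$, $\frac12(1-t)^2$ on $[0,1]$, and $0$ for $t\ge1$.

In this section, $\ell$ may be any nonnegative, nonincreasing, differentiable convex function, normalized so that $\ell'(0)=-1$. We set
$$\kappa=-\lim_{t\to-\infty}\ell'(t)\in[1,\infty].$$

**Collisions.** Two points *collide* if they share a feature. We write $I(x,x')=\mathbb 1[x^\top x'>0]$ and define the collision rate
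$$\rho=\sup_{x\in\operatorname{supp}\nu}\ \max_y\ \mathbb E_{x'\sim\mu_y}I(x,x').$$
For a triplet, let $I'=I(x,x')$, $I''=I(x,x'')$ and $N=(1-I')(1-I'')$.

### 3.2 A Distribution-Free Threshold

We first show that colliding pairs carry at least half of the absolute similarity, however rare they are.

**Lemma 1 (Weight of collisions).** *For independent $x,x'\sim\nu$ and every $M\in\mathcal K$,*
$$\mathbb E[(1-I)\,|S_M|]\le\mathbb E[I\,S_M].$$

*Proof.* The left side is sublinear in $M$ and the right side is linear, so it suffices to treat the generators. For $e_ie_i^\top$, the left side is zero and the right side is nonnegative.

For $(e_i\pm e_j)(e_i\pm e_j)^\top$, we have $S_M=\pm(x_ix'_j+x_jx'_i)$ when $I=0$. With $p_i=\mathbb Ex_i$, the left side is
$$W=\mathbb E[(1-I)(x_ix'_j+x_jx'_i)]\le2p_ip_j.$$
The right side is $(p_i\pm p_j)^2\mp W$, which is at least $W$ for both signs. ∎

Suppose now that the classes come from balanced clean labels, each of which is kept with probability $\theta\in(0,1)$ and otherwise redrawn uniformly. The joint law of a point and its clean label is otherwise arbitrary.

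**Theorem 1 (Noise threshold).** *Let $\theta_*^2=\kappa/(\kappa+C)$, with $\theta_*=1$ if $\kappa=\infty$.*

*(i) If $\theta<\theta_*$, there are $\rho_0,c_1,c_2>0$, depending only on $\ell,\theta,C$, such that every distribution with $\rho\le\rho_0$ and every $M\in\mathcal K$ satisfy*
$$\mathcal L(M)\ge\mathcal L(0)-c_1\rho+c_2\,\mathbb E_{\nu\otimes\nu}|S_M|.$$

*(ii) If $\theta>\theta_*$, there are $c_3>0$ and distributions with arbitrarily small $\rho$ for which $\inf_{\mathcal K}\mathcal L\le\mathcal L(0)-c_3$.*

*Proof.* (i) Choose a finite $k$ with $\theta^2<k/(k+C)$, such that $k=1$ or $1<k<\kappa$. The loss is nonnegative and has a tangent of slope $-k$. Hence $\ell(t)\ge kt_--c$ for some $c\ge0$, where $t_\pm=\max(\pm t,0)$.

Write $S'=S_M(x,x')$ and $S''=S_M(x,x'')$. We claim that
$$\begin{aligned}\ell(S'-S'')\ge{}&\ell(0)-(1-I')S'+(1-I'')S''+k\,(I'S'_-+I''S''_+)\\&-(\ell(0)+c)(I'+I'')-2k\,(I'|S''|+I''|S'|).\end{aligned}\tag{2}$$
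There are four cases.

- If $I'=I''=0$, this is the tangent inequality at $0$.
- If only $I'=1$, it follows from $\ell(S'-S'')\ge kS'_--k|S''|-c$ and $k\ge1$.
- If only $I''=1$, it follows in the same way from $\ell(S'-S'')\ge kS''_+-k|S'|-c$.
- If $I'=I''=1$, the right side is nonpositive.

Let $\pi(x)$ be the posterior vector of the clean label, and set
$$r(x,x')=\theta^2\big(C\,\pi(x)^\top\pi(x')-1\big)\in[-\theta^2,(C-1)\theta^2].$$
The law $\mu_y$ has density $C\theta\pi_y+1-\theta$ with respect to $\nu$. So the pairs $(x,x')$ and $(x,x'')$ have densities $1+r$ and $1-r/(C-1)$ with respect to $\nu\otimes\nu$. Both densities are at least $1-\theta^2$, they differ by at most $C\theta^2$, and their sum is at most $C$.

Let $A=\mathbb E_{\nu\otimes\nu}[I|S_M|]$ and $B=\mathbb E_{\nu\otimes\nu}[(1-I)|S_M|]$. Given the classes, $x$ and $x''$, the event $I'=1$ has probability at most $\rho$. The same holds for $I''$ given the classes, $x$ and $x'$. Taking expectations in (2) gives
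$$\mathcal L(M)\ge\ell(0)-C\theta^2B+k(1-\theta^2)A-2(\ell(0)+c)\rho-2kC\rho(A+B).$$
Lemma 1 gives $B\le A$, and therefore
$$\mathcal L(M)\ge\ell(0)-2(\ell(0)+c)\rho+\big(k-(k+C)\theta^2-4kC\rho\big)A.$$
The coefficient of $A$ is bounded away from zero for small $\rho$, and $A\ge\frac12\mathbb E_{\nu\otimes\nu}|S_M|$.

(ii) Split the features into $C$ equal groups. Let $x$ be a uniformly random coordinate vector, with its group as clean label. Then $\rho\le C/d$ and $\mathbb P(x=x'')=(1-\theta^2)/d$.

Let $Z_{ij}=1$ if $i,j$ are in the same group, and $Z_{ij}=0$ otherwise. The law of $t_Z$ does not depend on $d$ and has mean $\theta^2$. For $b>0$, the matrix $M=b(Z+(d/C)\,\mathrm{Id})$ lies in $\mathcal K$. Since $\ell$ is nonincreasing and $\kappa$-Lipschitz,
$$\mathcal L(M)\le\mathbb E\,\ell(bt_Z)+\kappa b(1-\theta^2)/C.$$
The right side does not depend on $d$. At $b=0$ it equals $\ell(0)$ and has derivative $-\theta^2+\kappa(1-\theta^2)/C<0$. ∎

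In the example of part (ii), the PSD matrix $bZ$ with small $b$ improves on $\mathcal L(0)$ by a constant for *every* $\theta>0$. The obstruction in part (i) therefore comes from diagonal dominance.

**Remark 1 (Effect of the loss).** With two classes, a label is flipped with probability $(1-\theta)/2$. The critical flip rate is $21.1\%$ for the smoothed hinge loss ($\kappa=1$) and $14.6\%$ for the logistic loss ($\kappa=2$). It is zero for the squared hinge and exponential losses ($\kappa=\infty$). Liu and Bellet list all four as possible choices. Since $\kappa\ge1$, no convex loss has a higher critical rate than the one they use.

## 4 Generalization Analysis

Theorem 1 concerns the value of the risk. A similarity with tiny margins can still order triplets correctly, so we now study the triplet error of the learned matrix. From here on, $\ell$ is the smoothed hinge loss. The proofs are given in the appendix.

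### 4.1 Setup and Notations

**Topic model.** A document of class $y\in\{-1,1\}$ is the count vector of $s$ independent words. Word $i\in\{1,\dots,d\}$ is drawn with probability $(q_i+ya_i)/d$, where
$$\sum_iq_i=d,\qquad\sum_ia_i=0,\qquad Q^{-1}\le q_i\le Q,\qquad|a_i|\le\theta q_i.$$
Thus no word occurs in one class more than a fraction $(1+\theta)/2$ of the time. We call $|a_i|$ the *strength* of word $i$. In the *uniform model*, $q_i=1$ and $a_i=\theta\sigma_i$ for a balanced vector $\sigma\in\{-1,1\}^d$.

The parameters $s\ge1$, $Q\ge1$ and $\theta\in(0,1)$ are fixed, and $d\to\infty$. "With high probability" means with probability tending to one.

**Training.** We draw $n=\lceil d^\alpha\rceil$ documents from each class, for a fixed $\alpha>1$. Let $\hat{\mathbb P}$ be the uniform law on triplets of three different training documents, the first two from one class and the third from the other. The empirical risk is $\hat{\mathcal L}(M)=\hat{\mathbb E}\,\ell(t_M)$. With $\bar x^\pm$ denoting the class means, let
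$$\hat a=\frac d{2s}(\bar x^+-\bar x^-).$$
The value $\alpha=\infty$ stands for $\hat{\mathbb P}=\mathbb P$ and $\hat a=a$.

We write $\hat M$ for any minimizer of $\hat{\mathcal L}$ over $\mathcal D_\lambda$. All $O(\cdot)$ and $o(\cdot)$ terms are uniform in $\lambda$, in the choice of minimizer, and in word indices.

Matrices in $\mathcal D_\lambda$ have trace exactly $2\lambda$. So that $\lambda$ acts as an upper bound, we assume that the vocabulary has two further words that never occur, and we omit their rows and columns. By (1), $\mathcal D_\lambda$ then contains every $M\in\mathcal K$ with $\operatorname{tr}M\le\lambda$. In particular, $\hat{\mathcal L}(\hat M)\le\hat{\mathcal L}(0)=\frac12$. Our negative results use the assumption only through this inequality.

### 4.2 Main Results

We first show that for $\theta^2<1/3$ the problem regularizes itself.

**Lemma 2 (Bounded trace).** *Let $\theta^2<1/3$. There is $c>0$ such that, with high probability, all $M\in\mathcal K$ satisfy*
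$$\hat{\mathcal L}(M)\ge\tfrac12-O(1/d)+c\operatorname{tr}M/d^2.$$
*In particular, $\operatorname{tr}\hat M=O(d)$ for every $\lambda$.*

*Proof.* See Appendix B. ∎

On average, a word thus has a bounded amount of weight to share among all other words. The next lemma shows which words it is linked to.

**Lemma 3 (Localized support).** *Let $\theta^2<1/3$. With high probability, the following holds for every $\lambda$. If all $|\hat a_i|$ lie in an interval of length $R$, and $0<h\le\min(R,1)$, then*
$$\#\Big\{(i,j):\ \hat M_{ij}\ne0,\ \big||\hat a_i|-|\hat a_j|\big|>2h\Big\}=O\Big(d^2\sqrt{R/(dh^3)}\Big).$$

*Proof.* See Appendix C. ∎

So HDSL essentially links only words of nearly equal empirical strength. Even when the true strengths are all equal, sampling fluctuations can separate almost all pairs. This leads to our main result.

**Theorem 2 (Sample complexity).** *Consider the uniform model, and let $\varepsilon_s=3e^{-s\theta^2/2}$. With high probability:*

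*(a) If $\theta^2>1/3$ and $\alpha>1$, then $\operatorname{err}(\hat M)\le\varepsilon_s+o(1)$ for all $\lambda\ge d^2$.*

*(b) If $\theta^2<1/3$ and $1<\alpha<2$, then $\operatorname{err}(\hat M)=\frac12+o(1)$ for all $\lambda>0$.*

*(c) If $\theta^2<1/3$ and $\alpha>2$, then $\operatorname{err}(\hat M)\le\varepsilon_s+o(1)$ for all $\lambda\ge d^2$.*

*Proof.* See Appendix D. ∎

The exponent in (a) is optimal for any method. Indeed, let $n=o(d)$ and let $\sigma$ be uniformly random. With probability $1-o(1)$, a test triplet consists of distinct unseen words. Given this event and the training set, those words are exchangeable, so every rule has expected error $\frac12$.

The sample complexity exponent of HDSL therefore jumps from $1$ to $2$ at $\theta^2=1/3$. The threshold does not depend on $s$, although longer documents make the task exponentially easier. When word strengths vary, the recovery in (c) disappears.

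**Theorem 3 (Inconsistency).** *Let $\theta^2<1/3$, and suppose that the empirical distribution of $|a_1|,\dots,|a_d|$ converges weakly to a law without atoms. For every $\alpha\in(1,\infty]$, with high probability, $\operatorname{err}(\hat M)=\frac12+o(1)$ for all $\lambda>0$.*

*Proof.* See Appendix E. ∎

This applies, for example, when $a_i=\theta\sigma_iq_i$ and the frequencies $q_i$ are evenly spread over $[\frac12,\frac32]$ within each topic.

Finally, both failures can be removed without changing the bases. It suffices to discard the triplets whose first point collides with one of the other two. These form a fraction $O(1/d)$ of all triplets.

**Proposition 1 (Discarding collisions).** *Let $\theta\in(0,1)$ and $\alpha>1$. Suppose that $\frac1d\sum_ia_i^2/(\theta q_i)\ge\chi$ for a constant $\chi>0$. With high probability, for all $\lambda\ge2d^2/(s\chi)^2$, every minimizer $\tilde M$ of $\hat{\mathbb E}[N\ell(t_M)]$ over $\mathcal D_\lambda$ satisfies*
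$$\operatorname{err}(\tilde M)\le27\chi^{-2}e^{-s\chi^2/8}+o(1).$$

*Proof.* See Appendix F. ∎

**Remark 2 (Scope).** In Theorems 2(b) and 3, the error is $\frac12$ because the learned similarity is exactly zero on almost all pairs. These are statements about exact minimizers and random triplets. They do not exclude good nearest-neighbor classification, which can rely on the few colliding pairs. A Frank-Wolfe iterate after $o(d^2)$ steps is also at chance, by (8) below, but we make no claim about later iterates.

## 5 Concluding Remarks

We have shown that the two-feature bases of HDSL impose a penalty that neither $\lambda$ nor the sample size controls. Whether the signal overcomes it depends on the purity of individual features. Below the threshold, the exact solution needs a quadratic number of documents or never becomes accurate, although the feasible set contains accurate similarities.

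Several questions remain open. We have not treated the boundary cases $\theta^2=1/3$ and $\alpha\in\{1,2\}$, data with very frequent features, or triplets chosen among nearest neighbors. We have not tested the remedy of Proposition 1 on real data. Finally, the proof of Lemma 2 applies to arbitrary rank-one bases on $w$ features whenever $\theta^2<1/(2w-1)$. We do not know whether the triplet error also collapses for those richer bases.

## Appendix A Technical Lemmas

For a function $\beta$ of the triplet, let $\Gamma[\beta]$ be the symmetric part of $\frac{d^2}{s^2}\mathbb E[\beta\,x(x'-x'')^\top]$. Define $\hat\Gamma[\beta]$ in the same way from $\hat{\mathbb E}$. Then
$$\hat{\mathbb E}[\beta t_M]=\frac{s^2}{d^2}\langle\hat\Gamma[\beta],M\rangle,\qquad\nabla\hat{\mathcal L}(M)=-\frac{s^2}{d^2}\hat\Gamma[-\ell'(t_M)].$$

Writing each count as a sum over word positions gives
$$\frac{d^2}{s^2}\mathbb E[\beta x_ix'_j]=(q_iq_j+a_ia_j)\,\mathbb E'_{ij}\beta,\qquad\frac{d^2}{s^2}\mathbb E[\beta x_ix''_j]=(q_iq_j-a_ia_j)\,\mathbb E''_{ij}\beta.\tag{3}$$
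Here $\mathbb E'_{ij}$ conditions on the first words of $x$ and $x'$ being $i$ and $j$, and $\mathbb E''_{ij}$ does the same for $x$ and $x''$. Under either conditioning, with probability $1-O(1/d)$, the other $3s-2$ words are distinct and differ from $i$ and $j$. In particular, $\Gamma[1]=2aa^\top$.

Fix $\zeta>0$, as small as needed given $\alpha$, and set $\eta=d^\zeta\sqrt{d/n}$. Then $\eta=o(1)$, and $\eta=o(d^{-1/2})$ if $\alpha>2$. By Bernstein's inequality and a union bound, with high probability,
$$\max_i|\hat a_i-a_i|\le\eta,\qquad\max_{i,y}\bar x^y_i=O(1/d).\tag{4}$$

**Lemma 4.** *Let $\beta$ be a nonrandom function with values in $[0,1]$. With high probability, for all $i,j$ and $f\in\{\beta x_ix'_j,\ \beta x_ix''_j\}$,*
$$|\hat{\mathbb E}f-\mathbb Ef|\le d^\zeta\Big(\sqrt{\frac{\mathbb Ef}{nd}}+\frac1{nd}\Big).$$

*Proof.* Treat each class of the first document separately, and let $\bar f$ be $f$ minus its mean for that class. Given any $r$ of the three documents, the conditional expectation of $|\bar f|$ is at most $A_r$, where
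$$A_0=O(\mathbb Ef),\qquad A_1=O(1/d),\qquad A_2,A_3=O(1).$$
Since $n\ge d$, we have $A_rn^{-r}=O(1/(nd))$ for $r\ge1$.

Fix an integer $p$, and expand the $2p$-th moment of the average of $\bar f$ as a sum over lists of $2p$ triplets. Join two triplets if they share a document. A list with an isolated triplet contributes zero, so only lists with $m\le p$ connected components remain.

Reorder such a list so that every triplet, except the first of each component, meets an earlier one. Let $r_l$ be the number of documents of the $l$-th triplet that appeared earlier. Exactly $m$ of the $r_l$ are zero. There are $O(\prod_ln^{3-r_l})$ lists with given $(r_l)$. Integrating from the last triplet to the first bounds the expected absolute product for each by $\prod_lA_{r_l}$.

The normalization is of order $n^{-6p}$, so the moment is
$$O\Big(\sum_{m\le p}(\mathbb Ef)^m(nd)^{-(2p-m)}\Big)=O\Big(\Big(\frac{\mathbb Ef}{nd}+\frac1{(nd)^2}\Big)^p\Big).$$
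Take $2p\zeta>3$, and apply Markov's inequality and a union bound. ∎

We apply Lemma 4 to a bounded number of functions $\beta$, and work on the event where these bounds and (4) hold. Together with (3), they give
$$\hat\Gamma_{ij}[\beta]=\Gamma_{ij}[\beta]+O(\eta),\qquad\hat{\mathbb E}[x_i(x'_j+x''_j)]=O(d^{-2}),\qquad\hat{\mathbb P}(N=0)=O(1/d).\tag{5}$$
The last bound follows from the second by summing over $i=j$. If moreover $\alpha>2$, $i\ne j$ and $\beta\le1-N+O(1/d)$, then
$$\mathbb Ef=O(d^{-3}),\qquad\hat{\mathbb E}f=\mathbb Ef+o(d^{-3}).\tag{6}$$

**Lemma 5.** *The matrix $\hat\Gamma[1]-2\hat a\hat a^\top$ has entries $O(d/n)$ and entrywise $\ell_1$ norm $O(d^2/n)$.*

*Proof.* Let $\Sigma^y$ be the average of $xx^\top$ over the training documents of class $y$. Expanding the average over triplets gives
$$\hat\Gamma[1]-2\hat a\hat a^\top=\frac{d^2}{2s^2(n-1)}\sum_y\big(\bar x^y(\bar x^y)^\top-\Sigma^y\big).$$
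Both matrices in the parentheses have $\ell_1$ norm $s^2$. Their $(i,j)$ entries are at most $s\bar x^y_i=O(1/d)$. ∎

**Lemma 6.** *With high probability, $\sup_{M\in\mathbb R^{d\times d}}|\hat{\mathbb P}(t_M\le0)-\mathbb P(t_M\le0)|=o(1)$.*

*Proof.* Let $\hat\mu_y$ be the empirical law of class $y$. Let $\Delta$ be the supremum of $|\hat\mu_y(H)-\mu_y(H)|$ over $y$ and affine halfspaces $H$. Halfspaces have VC dimension $d+1$, so the Vapnik-Chervonenkis inequality gives $\Delta=o(1)$ with high probability.

When two documents are fixed, the event $\{t_M\le0\}$ is a halfspace in the third, or is trivial. Replacing the factors of $\mu_y\otimes\mu_y\otimes\mu_{-y}$ by their empirical versions, one at a time, thus changes its probability by at most $3\Delta$. Requiring the first two documents to differ changes it by at most $1/n$. ∎

## Appendix B Proof of Lemma 2

Take $\beta=1-I'$. Since $\ell(t)\ge\max(0,\frac12-t)\ge\beta(\frac12-t)$, the bounds (5) give
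$$\hat{\mathcal L}(M)\ge\tfrac12-O(1/d)-\frac{s^2}{d^2}\langle\hat\Gamma[\beta],M\rangle.$$
By (3) and (5),
$$\hat\Gamma_{ij}[\beta]=2a_ia_j+o(1)\quad(i\ne j),\qquad\hat\Gamma_{ii}[\beta]=-(q_i^2-a_i^2)+o(1).$$

Let $u$ have at most $w$ nonzero entries, with $w$ fixed. Then $\sum_{i\ne j}a_ia_ju_iu_j\le(w-1)\sum_ia_i^2u_i^2$, and hence
$$u^\top\hat\Gamma[\beta]u\le-\sum_i\Big(\big(1-(2w-1)\theta^2\big)q_i^2-o(1)\Big)u_i^2.$$
Apply this with $w=2$ to each generator in (1). We obtain
$$\langle\hat\Gamma[\beta],M\rangle\le-\big((1-3\theta^2)Q^{-2}-o(1)\big)\operatorname{tr}M,$$
which proves the inequality. The bound on $\operatorname{tr}\hat M$ follows from $\hat{\mathcal L}(\hat M)\le\frac12$. ∎

## Appendix C Proof of Lemma 3

**The gradient is nearly of rank one.** Let $\beta=-\ell'(t_{\hat M})$ and $G=\hat\Gamma[\beta]$. We have $0\le1-\beta\le|t_{\hat M}|$. By (5) and Lemma 2,
$$\hat{\mathbb E}(1-\beta)=O(\|\hat M\|_1/d^2)=O(1/d).$$
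Since $\|x(x'-x'')^\top\|_1\le2s^2$, it follows that $\|G-\hat\Gamma[1]\|_1=O(d)$. Lemma 5 then gives $\|G-2\hat a\hat a^\top\|_1=O(d)$.

**Optimality conditions.** Let $\tau$ be the maximum of $\langle G,B\rangle/\lambda$ over the bases $B$ of $\mathcal D_\lambda$. Since $\hat M$ is optimal, every basis with positive weight in $\hat M$ attains this maximum. So for $i\ne j$,
$$G_{ii}+G_{jj}+2|G_{ij}|\le\tau,$$
with equality if $\hat M_{ij}\ne0$. Define
$$u_i=|\hat a_i|,\qquad\psi_i=\tau/4-G_{ii}/2-u_i^2,\qquad z_{ij}=2u_iu_j-|G_{ij}|.$$
Then $\sum_{i,j}|z_{ij}|=O(d)$, and the conditions become
$$\psi_i+\psi_j+(u_i-u_j)^2+z_{ij}\ge0,\qquad\text{with equality if }\hat M_{ij}\ne0.\tag{7}$$

**Counting.** Call a pair *exceptional* if $|z_{ij}|\ge h^2$. There are $O(d/h^2)$ such pairs. Let $U=\{i:\psi_i<-h^2\}$. Partition the range of the $u_i$ into at most $2R/h$ intervals of length at most $h$, and let $U_1,U_2,\dots$ be the corresponding parts of $U$.

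By (7), any two distinct words in the same part form an exceptional pair. The Cauchy-Schwarz inequality and $h\le1$ give
$$\frac h{2R}|U|^2\le\sum_l|U_l|^2\le d+O(d/h^2)=O(d/h^2).$$

Now suppose that $\hat M_{ij}\ne0$, that $i,j\notin U$, and that the pair is not exceptional. Equality in (7) gives $(u_i-u_j)^2\le3h^2$. The count in the lemma is therefore at most
$$2d|U|+O(d/h^2)=O\Big(d^2\sqrt{\frac R{dh^3}}+d^2\frac R{dh^3}\Big),$$
where we used $h\le R$. If $R\le dh^3$, the first term dominates. Otherwise the lemma is trivial. ∎

## Appendix D Proof of Theorem 2

### D.1 Part (b)

If $t_M\ne0$, then $x_i(x'_j+x''_j)\ge1$ for some nonzero entry $M_{ij}$. So in any topic model, (3) gives
$$|\operatorname{err}(M)-\tfrac12|\le\tfrac12\mathbb P(t_M\ne0)=O\big(\#\{(i,j):M_{ij}\ne0\}/d^2\big).\tag{8}$$
It thus suffices to show that $\hat M$ has $o(d^2)$ nonzero entries.

By (4), we may apply Lemma 3 with $R=2\eta$ and $h=d^{-\zeta}\sqrt{d/n}$. For $4\zeta<2-\alpha$, we have
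$$R/(dh^3)=2d^{4\zeta}n/d^2=o(1).$$
It remains to count the pairs $i\ne j$ with $\big||\hat a_i|-|\hat a_j|\big|=\min_\pm|\hat a_i\pm\hat a_j|\le2h$.

The variable $\hat a_i\pm\hat a_j$ is $d/(2sn)$ times a sum of $2sn$ independent variables in $\{-1,0,1\}$. Each is nonzero with probability of order $1/d$. So $\hat a_i\pm\hat a_j$ has standard deviation of order $\sqrt{d/n}$, and the Berry-Esseen theorem gives
$$\Pr(|\hat a_i\pm\hat a_j|\le2h)=O\big(d^{-\zeta}+\sqrt{d/n}\big)=o(1).$$
By Markov's inequality, there are $o(d^2)$ such pairs with high probability. This event does not depend on $\lambda$. ∎

### D.2 A Comparison Argument for Parts (a) and (c)

Let
$$\xi=t_{\sigma\sigma^\top}=(\sigma^\top x)(\sigma^\top x'-\sigma^\top x'').$$
This is an even integer with mean $2s^2\theta^2$. It is positive whenever $\sigma^\top x$, $\sigma^\top x'$ and $\sigma^\top x''$ all have the sign of their class. Hoeffding's inequality therefore gives $\mathbb P(\xi\le0)\le\varepsilon_s$.

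Write $\hat t=t_{\hat M}$ and $\mathcal B=\{N=1,\ \xi>0,\ \hat t\le0\}$. Applying Lemma 6 to $\hat M$ and to $\sigma\sigma^\top$, and using (5), we get
$$\operatorname{err}(\hat M)\le\varepsilon_s+\hat{\mathbb P}(\mathcal B)+o(1).$$
So it suffices to prove that $\hat{\mathbb P}(\mathcal B)=o(1)$.

In each part we construct $M^*\in\mathcal D_\lambda$ whose margin $t^*$ equals $b\xi$ when $N=1$, for some $0<b\le\frac12$. For any function $\beta$, the inequality $\hat{\mathcal L}(\hat M)\le\hat{\mathcal L}(M^*)$ can be rewritten as
$$\hat{\mathbb E}D_\beta\le\frac{s^2}{d^2}\langle\hat\Gamma[\beta],\hat M-M^*\rangle,\qquad D_\beta=\ell(\hat t)-\ell(t^*)+\beta(\hat t-t^*).\tag{9}$$
Let $\beta^*=-\ell'(t^*)$. By convexity, $D_{\beta^*}\ge0$. If $\hat t\le0<t^*$, then $D_{\beta^*}$ is at least its value at $\hat t=0$, which is $\frac12\min(t^*,1)^2$. Hence
$$D_{\beta^*}\ge2b^2\,\mathbb 1_{\mathcal B}.\tag{10}$$

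### D.3 Part (a)

We first bound the trace. We have $\ell(t)\ge-I''t$. By (3) and (5), $\hat\Gamma[I'']=-(1-\theta^2)\,\mathrm{Id}+o(1)$ entrywise. So $\hat{\mathcal L}(M)\ge c\operatorname{tr}M/d^2$ on $\mathcal K$ for some $c>0$, and $\|\hat M\|_1=O(d^2)$.

Next, consider the function
$$F(b)=\mathbb E\,\ell(b\xi)+s^2(1-\theta^2)b,$$
which does not depend on $d$. We have $F'(0)=s^2(1-3\theta^2)<0$. Also $F'(\frac12)>0$, because $\ell'(\xi/2)=0$ whenever $\xi>0$. Fix $b\in(0,\frac12)$ with $F'(b)=0$, and set
$$M^*=b\big(\sigma\sigma^\top+(d-2)\,\mathrm{Id}\big).$$
This matrix lies in $\mathcal K$ and has trace at most $d^2$, so it belongs to $\mathcal D_\lambda$.

Let $\beta_0=-\ell'(b\xi)$. It depends on the words only through their signs. By (3) and the symmetry between the topics, $\Gamma_{ij}[\beta_0]$ depends only on $\sigma_i\sigma_j$, including when $i=j$. The entries of $\Gamma[\beta_0]$ sum to zero, since all documents have the same length. Thus $\Gamma[\beta_0]=\gamma\sigma\sigma^\top$ for some $\gamma$. Pairing with $\sigma\sigma^\top$ and using $F'(b)=0$ gives
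$$s^2\gamma=\mathbb E[\beta_0\xi]=s^2(1-\theta^2).$$

We now compute $\Gamma[\beta^*]$ from (3). Each of the following holds with conditional probability $1-O(1/d)$.

- For $i\ne j$, under either conditioning, $N=1$ and so $\beta^*=\beta_0$.
- Under $\mathbb E'_{ii}$, we have $t^*=b\xi+b(d-2)>1$ and so $\beta^*=0$.
- Under $\mathbb E''_{ii}$, we have $t^*=b\xi-b(d-2)<0$ and so $\beta^*=1$.

Together with (5), this gives, entrywise,
$$\hat\Gamma[\beta^*]=(1-\theta^2)(\sigma\sigma^\top-2\,\mathrm{Id})+o(1).$$
For $M\in\mathcal K$,
$$\langle\sigma\sigma^\top-2\,\mathrm{Id},M\rangle=\sum_{i\ne j}\sigma_i\sigma_jM_{ij}-\operatorname{tr}M\le0,$$
with equality at $M^*$. Since $\|\hat M-M^*\|_1=O(d^2)$, the right side of (9) with $\beta=\beta^*$ is at most $o(1)$. By (10), $\hat{\mathbb P}(\mathcal B)=o(1)$. ∎

### D.4 Part (c)

Here the margins will be of order $1/d$, so we need (9) to accuracy $o(d^{-2})$.

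**Step 1: the population solution.** By Lemma 2 with $\alpha=\infty$, the risk $\mathcal L$ has a minimizer $M^*$ over $\mathcal K$, with trace $O(d)$. Thus $M^*\in\mathcal D_\lambda$ for large $d$.

The risk is convex and invariant under permutations of the words that preserve or exchange the topics. Averaging over these, we may assume that
$$M^*=b_0\mathbf 1\mathbf 1^\top+b\sigma\sigma^\top+m\,\mathrm{Id}.$$
Its diagonal entries are $O(1)$, and each off-diagonal value $b_0\pm b$ occurs at least $d/2-1$ times per row. Diagonal dominance gives $b_0,b=O(1/d)$ and $-O(1/d)\le m\le O(1)$. The margin is
$$t^*=b\xi+m\,x^\top(x'-x'').$$
In particular, $0\le1-\beta^*\le1-N+O(1/d)$. By (3), the matrix $\Gamma^*=\Gamma[\beta^*]$ has entries
$$\Gamma^*_{ij}=2\theta^2\sigma_i\sigma_j+O(1/d)\quad(i\ne j),$$
$$\Gamma^*_{ii}=g=(1+\theta^2)(1-m)_+-(1-\theta^2)+O(1/d).$$

Optimality over the cone means that $\langle\Gamma^*,B\rangle\le0$ for every generator $B$, and that $\langle\Gamma^*,M^*\rangle=0$. Applying the first condition to
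$$B_{ij}=(\sigma_ie_i+\sigma_je_j)(\sigma_ie_i+\sigma_je_j)^\top$$
gives $g\le-2\theta^2+O(1/d)$. This excludes $M^*=0$, for which $g=2\theta^2$. It also shows that every generator not of the form $B_{ij}$ satisfies $\langle\Gamma^*,B\rangle\le-\theta^2$ for large $d$.

So $M^*$ is a nonzero, nonnegative combination of matrices $B_{ij}$ with $\langle\Gamma^*,B_{ij}\rangle=0$. This has two consequences. First, $g=-2\theta^2+O(1/d)$. Second, $\sigma^\top M^*\sigma=2\operatorname{tr}M^*$, which reads $bd^2+md=2d(b_0+b+m)$. Therefore
$$m=\frac{4\theta^2}{1+\theta^2}+O(1/d),\qquad b=\frac{m+O(1/d)}d.\tag{11}$$
Since $0<\theta^2<1/3$, the limit of $m$ lies in $(0,1)$.

**Step 2: cancelling the sampling error.** Let $\delta_i=\sigma_i\hat a_i-\theta$, which is $o(d^{-1/2})$ by (4). Write $\hat\Gamma[\beta^*]=\hat\Gamma[1]-\hat\Gamma[1-\beta^*]$. Applying Lemma 5 to the first term and (6) to the second gives
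$$\hat\Gamma_{ij}[\beta^*]=\Gamma^*_{ij}+2\theta\sigma_i\sigma_j(\delta_i+\delta_j)+o(1/d)\qquad(i\ne j).\tag{12}$$
By (5), $\hat\Gamma_{ii}[\beta^*]=g+o(d^{-1/2})$.

The terms $\delta_i$ are too large to ignore, but we can cancel them by adjusting the diagonal. Define the disjoint events
$$E_i=\{x_ix'_i=x^\top x'=1,\ x^\top x''=0\}.$$
The diagonal of $\hat\Gamma[\mathbb 1_{E_i}]$ vanishes outside position $i$, where it equals
$$\frac{d^2}{s^2}\hat{\mathbb P}(E_i)=1+\theta^2+o(1).$$
This follows from (3) and (5) applied to the indicator of $\bigcup_iE_i$. We can therefore choose numbers $\epsilon_i=o(d^{-1/2})$ such that $\beta=\beta^*+\sum_i\epsilon_i\mathbb 1_{E_i}$ satisfies
$$\hat\Gamma_{ii}[\beta]=g-4\theta\delta_i\qquad\text{for all }i.$$

Since $|\beta-\beta^*|\le o(1)(1-N)$, the bounds (6) for the function $1-N$ show that (12) also holds for $\hat\Gamma[\beta]$. The terms $\delta_i$ now cancel:
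$$\langle\hat\Gamma[\beta],B_{ij}\rangle=\hat\Gamma_{ii}[\beta]+\hat\Gamma_{jj}[\beta]+2\sigma_i\sigma_j\hat\Gamma_{ij}[\beta]=\langle\Gamma^*,B_{ij}\rangle+o(1/d).$$
The other generators still have negative inner product with $\hat\Gamma[\beta]$. Both $\hat M$ and $M^*$ have trace $O(d)$, so
$$\langle\hat\Gamma[\beta],\hat M\rangle\le o(1),\qquad\langle\hat\Gamma[\beta],M^*\rangle=o(1).$$
By (9), $\hat{\mathbb E}D_\beta\le o(d^{-2})$.

**Step 3: conclusion.** On $E_i$, we have $t^*=m+O(1/d)$. By (11), both $t^*$ and $t^*-\epsilon_i$ lie in $(0,1)$. Since $\beta=1-t^*+\epsilon_i$ there, $D_\beta$ is minimized as a function of $\hat t$ at $t^*-\epsilon_i$, with value $-\epsilon_i^2/2$.

Outside $\bigcup_iE_i$ we have $D_\beta=D_{\beta^*}$, and $\mathcal B$ is disjoint from this union. By (10),
$$2b^2\,\hat{\mathbb P}(\mathcal B)\le\hat{\mathbb E}D_\beta+\tfrac12\sum_i\epsilon_i^2\,\hat{\mathbb P}(E_i)\le o(d^{-2}).$$
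By (11), $b$ is of exact order $1/d$. Hence $\hat{\mathbb P}(\mathcal B)=o(1)$. ∎

## Appendix E Proof of Theorem 3

Fix $h\in(0,1)$ and apply Lemma 3 with $R=Q+1$. By (4), all but $o(d^2)$ nonzero entries of $\hat M$ join words with $\big||a_i|-|a_j|\big|\le3h$.

Let $V,V'$ be independent, with the limiting law of the strengths. By weak convergence, the upper limit of the fraction of such pairs is at most $\Pr(|V-V'|\le3h)$. Since the law has no atoms, this tends to zero with $h$. So $\hat M$ has $o(d^2)$ nonzero entries with high probability, and (8) completes the proof. ∎

## Appendix F Proof of Proposition 1

Let $v_i=a_i/(\theta q_i)\in[-1,1]$ and $b=2/(s\chi)^2$, and note that $\chi\le1$. Let $M$ have off-diagonal entries $bv_iv_j$ and diagonal entries $bd$. Then $M\in\mathcal K$ and $\operatorname{tr}M=bd^2\le\lambda$, so $M\in\mathcal D_\lambda$. When $N=1$, its margin is
$$t_M=b\,(v^\top x)(v^\top x'-v^\top x'').$$

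For a document of class $y$, the variable $y\,v^\top x$ is a sum of $s$ independent terms in $[-1,1]$. Its mean is at least $s\chi$, because $\sum_ia_i=0$. Call the document *bad* if $y\,v^\top x<s\chi/2$. By Hoeffding's and Chebyshev's inequalities, with high probability, the fraction of bad training documents in each class is at most $e^{-s\chi^2/8}+o(1)$.

Consider a triplet with $N=1$. If none of its documents is bad, then $t_M\ge1$ and the loss is zero. In any case $|t_M|\le4/\chi^2$, so the loss is at most $9/(2\chi^2)$. Therefore
$$\hat{\mathbb E}[N\ell(t_{\tilde M})]\le\hat{\mathbb E}[N\ell(t_M)]\le\frac{27}{2\chi^2}e^{-s\chi^2/8}+o(1).$$
Finally, $\mathbb 1[t\le0]\le2N\ell(t)+1-N$. The result follows from (5) and Lemma 6. ∎
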